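# A Short Proof of the Worst Case Bounds for Greedy Policies with Chunked Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the chunked reward problem, an arm pays only if it produces a prescribed number of successes before a possibly random deadline. Grabchak, Bhamidipati, Bhatt, and Garg stated worst case bounds for four modified greedy policies, and derived two of them from an optimality theorem for memoryless items. Here all four are proved from first principles, with the same constants and hypotheses. The proof shows that, in expectation, no policy finishes more value than the greedy policy starts. It needs only linearity of expectation and the fact that the largest entries of a list have the largest sum.

**Keywords:** Chunked Rewards, Stochastic Knapsack, Greedy Policies

## 1. INTRODUCTION

Why can a publisher who is paid only for complete bundles of clicks afford to show ads in a fixed order? An adaptive competitor may watch every click, drop an unlucky ad, and return to it later. Nevertheless, the main theorem of Grabchak et al. [5, Theorem 2] guarantees a definite share of the optimal revenue to four policies that do none of this.

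The proof in [5], which is the only earlier one we know, builds a second instance with one arm for each required success. It simulates an arbitrary policy in that instance and then appeals to an optimality theorem of Derman, Lieberman, and Ross [4]. The comparison between adaptive and greedy play is left to that theorem, which must first be carried over to geometric sizes, a random deadline, and policies that switch arms. Two of the four bounds are stated without proof.

We compare the two policies directly. This has three advantages:

1. The proof uses no auxiliary instance, optimality theorem, induction, or interchange argument, and it assumes no outside result.
2. All four bounds come from one inequality, including the two whose proofs were omitted.
3. Because arms are never split into memoryless pieces, the argument also covers sizes that cannot be split in that way.

Section 2 fixes the model, and Section 3 credits the ideas we use. The theorem and its proof are in Section 4, and Section 5 concludes.

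## 2. FORMAL SETUP

There are $k$ arms. Arm $i$ has a success probability $p_i\in(0,1]$, an integer goal $n_i\ge1$, and a reward $r_i\ge0$ that is paid once, at its $n_i$th success. Play ends after $T$ pulls, where $T$ is a nonnegative integer random variable with an arbitrary distribution.

Let $X_{i,m}\in\{0,1\}$ be the outcome of the $m$th pull of arm $i$. These variables are independent of one another and of $T$, and $P(X_{i,m}=1)=p_i$. Let $W_i$ be the position of the $n_i$th success in $X_{i,1},X_{i,2},\dots$, so that the $W_i$ are independent negative binomial variables. Write

$$q_i=P(W_i\le T),\qquad q=\min_i q_i,\qquad Q=\max_i q_i .$$

As in [5], we assume that $q>0$.

A policy selects each arm from the model parameters, the history so far, and possibly an independent random seed. The class of all policies is $\Pi$. We run all policies with the same $X_{i,m}$ and the same $T$.

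Let $N_i(\pi)$ be the number of pulls that $\pi$ gives to arm $i$ by time $T$, ignoring any made after the arm's goal has been met. Then

$$N_i(\pi)\le W_i\quad\text{and}\quad\sum_i N_i(\pi)\le T. \tag{1}$$

We say that $\pi$ *starts* arm $i$ if $N_i(\pi)\ge1$, and *finishes* it if $N_i(\pi)=W_i$. The expected reward of $\pi$ is

$$\mathrm ER(\pi)=\sum_i r_i\,P(\pi\text{ finishes }i).$$

## 3. RELATED WORK AND BACKGROUND

For the deterministic knapsack problem, sorting by value per unit size loses at most one item. This follows from Dantzig's solution of the fractional problem [2], and both [5] and the present proof follow that outline. Dean, Goemans, and Vondrák [3] analyze greedy policies for general random sizes, against competitors that cannot interrupt an item.

For exponential sizes, the greedy order is exactly optimal. This is the result of [4] used in [5]. Pinedo [6] gives related results for random due dates, and Ross [7] gives a textbook treatment. In that setting it is standard to write the expected reward of a job as a rate times the expected time spent on it. The identity behind this accounting is Wald's, and we prove the case we need in one line.

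The closest arguments to ours are those of Weber [8] and of Balseiro and Brown [1]. Weber proves the Gittins index theorem by replacing rewards with charges per pull, which can be compared on every sample path. Balseiro and Brown bound the loss of the greedy order for stochastic knapsack through a penalized problem in which all sizes are revealed.

Thus neither the accounting nor the sample path comparison is new as a technique. Our contribution is to apply them to whole chunked arms, through the two-sided estimate (7) below, which makes the reduction to [4] unnecessary.

## 4. GREEDY POLICIES FOR CHUNKED REWARDS

### 4.1 The Policies

Given values $v_1,\dots,v_k\ge0$, the *greedy policy for $v$* sorts the arms by decreasing index

$$\rho_i=v_ip_i/n_i,$$

with ties broken arbitrarily. It pulls each arm until that arm is finished, and then moves to the next. In the notation of [5]:

- $\gamma_0$ only ever pulls one arm, chosen to maximize $r_iq_i$.
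- $\gamma_1$ is the greedy policy for $v_i=r_i$.
- $\gamma_2$ is the greedy policy for $v_i=r_iq_i$.

Put $M=\mathrm ER(\gamma_0)=\max_i r_iq_i$, and $G_j=\mathrm ER(\gamma_j)$ for $j=1,2$. Each of the four modified policies makes a single choice before play begins:

- $\gamma_5$ and $\gamma_6$ toss a fair coin between $\gamma_0$ and, respectively, $\gamma_1$ or $\gamma_2$. Their expected rewards are $(G_1+M)/2$ and $(G_2+M)/2$.
- $\gamma_7$ and $\gamma_8$ take the better in expectation of $\gamma_0$ and, respectively, $\gamma_1$ or $\gamma_2$. Their expected rewards are $\max\{G_1,M\}$ and $\max\{G_2,M\}$.

### 4.2 Worst Case Performance Bounds

**THEOREM 1** ([5, Theorem 2]). *In the setting of Section 2, let $\mathrm{OPT}=\sup_{\pi\in\Pi}\mathrm ER(\pi)$. Then*

$$\mathrm{OPT}\le\frac2q\,\mathrm ER(\gamma_5), \tag{2}$$

$$\mathrm{OPT}\le\frac2q\,\mathrm ER(\gamma_6), \tag{3}$$

$$\mathrm{OPT}\le\Big(1+\frac1q\Big)\mathrm ER(\gamma_7), \tag{4}$$

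$$\mathrm{OPT}\le\frac{1+Q}{q}\,\mathrm ER(\gamma_8). \tag{5}$$

PROOF. Let $\gamma$ be the greedy policy for any values $v_i\ge0$. We show that every $\pi\in\Pi$ satisfies

$$\sum_i v_iP(\pi\text{ finishes }i)\le\sum_i v_iP(\gamma\text{ finishes }i)+\max_i v_i. \tag{6}$$

*Counting successes.* Under any policy, let $S_i$ be the number of successes among the $N_i$ counted pulls of arm $i$. Changing $X_{i,m}$ alone cannot affect whether $N_i\ge m$, because a pull is chosen before its outcome is seen. That event is therefore independent of $X_{i,m}$, and

$$\mathrm ES_i=\sum_{m\ge1}P(N_i\ge m,\ X_{i,m}=1)=p_i\sum_{m\ge1}P(N_i\ge m)=p_i\,\mathrm EN_i .$$

The ratio $S_i/n_i$ lies in $[0,1]$. It is $1$ if the arm is finished and $0$ if the arm is not started. Hence

$$P(i\text{ is finished})\le\frac{p_i}{n_i}\,\mathrm EN_i\le P(i\text{ is started}). \tag{7}$$

*Comparing pulls.* Form a list containing $W_i$ copies of $\rho_i\ge0$ for each $i$. By (1), $\sum_i\rho_iN_i(\pi)$ is a sum of at most $T$ entries of this list. On the other hand, $\sum_i\rho_iN_i(\gamma)$ is the sum of its $T$ largest entries, or of all entries if there are fewer than $T$. This gives the middle inequality below, and (7) gives the outer two:

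$$\sum_i v_iP(\pi\text{ finishes }i)\le\mathrm E\sum_i\rho_iN_i(\pi)\le\mathrm E\sum_i\rho_iN_i(\gamma)\le\sum_i v_iP(\gamma\text{ starts }i).$$

Since $\gamma$ starts at most one arm that it does not finish, (6) follows.

*Choosing the values.* Apply (6) with $v_i=r_i$, noting that $r_i\le M/q$. Apply it again with $v_i=r_iq_i$, noting that $qr_i\le v_i\le Qr_i$. We obtain

$$\mathrm{OPT}\le G_1+\frac Mq\qquad\text{and}\qquad\mathrm{OPT}\le\frac{QG_2+M}{q}. \tag{8}$$

Since $q,Q\le1$, the right sides are at most $(G_1+M)/q$ and $(G_2+M)/q$, which proves (2) and (3). Replacing both $G_j$ and $M$ in (8) by $\max\{G_j,M\}$ proves (4) and (5). □

When $q\ge1/2$, we recover the guarantees highlighted in [5]: $\gamma_7$ earns at least $\mathrm{OPT}/3$, and each of $\gamma_5,\gamma_6,\gamma_8$ earns at least $\mathrm{OPT}/4$.

**REMARK 2.** The index from which [5] defines $\gamma_1$ carries an extra factor $1_{[n_i\le T]}$. For fixed $T$ this factor equals $1$, because $q_i>0$. For random $T$ it cannot be observed in advance, and the proof in [5] uses the index $r_ip_i/n_i$, as we do. The theorem also holds if the factor is kept. Condition on $T$ and apply (6) with $v_i=r_i1_{[n_i\le T]}$. No policy finishes an arm with $n_i>T$, so averaging over $T$ gives the first bound in (8) again.

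**REMARK 3.** The Bernoulli trials enter only through (7). Suppose instead that the $W_i$ are positive integer sizes with finite means $\mu_i$, independent of one another and of $T$, and that a pull reveals only whether the arm has finished. Suppose also that the sizes are *new better than used in expectation*, meaning that

$$\mathrm E(W_i-m)^+\le\mu_iP(W_i>m)\quad\text{for all integers }m\ge0 .$$

Condition on $T$, the seed, and all sizes except $W_i$. Let $m$ be the number of pulls that arm $i$ would receive if it never finished. Then $N_i=\min\{W_i,m\}$, so, conditionally,

$$\mu_iP(W_i\le m)\le\mu_i-\mathrm E(W_i-m)^+=\mathrm EN_i\le\mu_i1_{[m\ge1]} .$$

Averaging gives (7) with $1/\mu_i$ in place of $p_i/n_i$. Theorem 1 therefore holds for all such sizes, with indices $\rho_i=v_i/\mu_i$.

## 5. CONCLUSIONS AND FUTURE WORK

All four bounds of [5] follow from two facts. In expectation, the greedy policy starts at least as much value as any policy finishes, and it leaves at most one started arm unfinished.

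Our comparison of pulls relies on indices that stay fixed during play. The policies that performed best in the experiments of [5] update their indices after every pull. It would be useful to have an equally short analysis of suitably modified versions of those policies.

## 6. REFERENCES

[1] Balseiro, S. R., and Brown, D. B. Approximations to stochastic dynamic programs via information relaxation duality. *Operations Research 67*, 2 (2019), 577–597.

[2] Dantzig, G. B. Discrete-variable extremum problems. *Operations Research 5*, 2 (1957), 266–277.

[3] Dean, B. C., Goemans, M. X., and Vondrák, J. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research 33*, 4 (2008), 945–964.

[4] Derman, C., Lieberman, G. J., and Ross, S. M. A renewal decision problem. *Management Science 24*, 5 (1978), 554–561.

[5] Grabchak, M., Bhamidipati, N., Bhatt, R., and Garg, D. Adaptive policies for selecting Groupon style chunked reward ads in a stochastic knapsack framework. In *WWW '11: Proceedings of the 20th International Conference on World Wide Web* (2011).

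[6] Pinedo, M. Stochastic scheduling with release dates and due dates. *Operations Research 31*, 3 (1983), 559–572.

[7] Ross, S. M. *Introduction to Stochastic Dynamic Programming.* Academic Press, New York, 1983.

[8] Weber, R. R. On the Gittins index for multiarmed bandits. *Annals of Applied Probability 2*, 4 (1992), 1024–1033.
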